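\documentclass[11pt]{article}
\usepackage{amssymb,amsthm,amsmath,mathrsfs}
\usepackage[margin=1.1in]{geometry}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{rmk}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\vf}{\varphi}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bL}{\mathbb{L}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\sF}{\mathscr{F}}
\newcommand{\sH}{\mathscr{H}}
\newcommand{\sK}{\mathscr{K}}

\begin{document}

\title{A Short Proof of Well-Posedness for Lipschitz Neutral Backward
Stochastic Functional Differential Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of Wei's existence and uniqueness theorem, with its
a priori estimate, for neutral backward stochastic functional differential
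equations in a Brownian filtration on a fixed finite horizon. The hypotheses
are the original ones: the data are square integrable, the coefficients are
conditional expectations of functionals that are Lipschitz in $L^2$ norms of
the future path, and the neutral term has Lipschitz constant less than one.
We renorm the solution space by means of martingale majorants, after which
one contraction estimate gives all three conclusions. Neither It\^o's formula
nor the Burkholder--Davis--Gundy inequality is used. The argument also closes
a gap in the original proof.
\end{abstract}

\textbf{Keywords}: Neutral backward stochastic functional differential
equations, anticipation, equivalent norm, Doob's inequality

\textbf{Mathematics Subject Classification (2020)}: 60H10, 60H20, 60G44

\section{Introduction}

Let $T>0$ and $\delta\geq0$ be given. We work on a complete probability space
$(\Omega,\sF,\bP)$ carrying a $d$-dimensional Brownian motion $W$. Its
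augmented natural filtration is $\{\sF_t\}_{t\geq0}$, and $E_t$ stands for
conditional expectation given $\sF_t$.

Our subject is the neutral backward stochastic functional differential
equation (NBSFDE)
\begin{equation}\label{equ}
\left\{
\begin{aligned}
&-d\big[Y(t)-G(t,Y_t,Z_t)\big]=f(t,Y_t,Z_t)\,dt-Z(t)\,dW(t),&&t\in[0,T];\\
&Y(t)=\xi(t),\quad Z(t)=\zeta(t),&&t\in[T,T+\delta],
\end{aligned}
\right.
\end{equation}
in which a subscript marks a future segment: $Y_t(u)=Y(t+u)$ for
$0\leq u\leq\delta$. Without the neutral term $G$ and without anticipation,
this is the backward equation of Bismut \cite{Bismut} and of Pardoux and Peng
\cite{PP}. Peng and Yang \cite{PY} allowed $f$ to depend on future values.

Equation \eqref{equ} is due to Wei \cite{Wei}. The main result there,
Theorem~2.1, asserts existence, uniqueness and an estimate for
$E[\sup_t|Y(t)|^2+\int_0^T|Z(t)|^2dt]$. It assumes square integrable data and
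Lipschitz coefficients of the form \eqref{form} below, with the squared
Lipschitz constant $\kappa$ of $G$ less than one. The proof applies It\^o's
formula and the Burkholder--Davis--Gundy inequality to differences of Picard
iterates, separates $Y$ from $Y-G$, and balances several auxiliary constants.
The computation is then repeated to obtain the estimate. We know of no other
proof. The companion paper \cite{Wei2} treats a Volterra version, but in the
norm of $L^2(dt\otimes d\bP)$, which does not control the supremum.

The supremum is the delicate point. The Lipschitz bound for $G$ contains $E_t$,
and in \cite{Wei} this $E_t$ is dropped inside $E[\sup_t(\cdot)]$. That step
is not valid (Remark~\ref{gap}). Using Doob's inequality in its place doubles
the Lipschitz constant, and so covers only $\kappa<1/4$.

We measure a process instead by the smallest $\|\eta\|_2$ such that
$|y(t)|^p\leq E_t[\eta^p]$ for all $t$, with $p$ slightly below $2$. This norm
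is equivalent to the usual one, and in it the conditional expectation costs a
factor arbitrarily close to $1$. The triangle inequality then makes the Picard
map a contraction for every $\kappa<1$, and the estimate is read off from the
first iterate. Its constant depends only on $T$ and the two Lipschitz
constants. The dependence on $T$ is not listed in \cite{Wei}, but it cannot be
avoided (Remark~\ref{horizon}).

The Picard map and the exponential weight are those of \cite{Wei}. Backward
equations are solved through conditional expectations, without It\^o's
formula, by Liang, Lyons and Qian \cite{LLQ} and by Cheridito and Nam
\cite{CN}. Our weighted bound for $Z$ follows the method of El Karoui and
Huang \cite{EH}. Norms defined by conditional majorants go back to Garsia
\cite{Garsia}, and related quotient norms appear in Pennanen and Perkki\"o
\cite{PePe}. The computation \eqref{kol} is Kolmogorov's classical passage
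from a weak-type bound to a lower moment. What we add is
Lemma~\ref{norm}(iii) and its use for the neutral term.

Section 2 contains the assumptions, the lemma, and the theorem with its proof.
It ends with three remarks on which the proof does not depend.

\section{Existence, Uniqueness and Estimate}

We begin with notation. As is customary, adapted processes are taken to be
progressively measurable. Let $\sH^2(a,b)$ be the Banach space of adapted
$\bR^n\times\bR^{n\times d}$-valued pairs $(y,z)$ on $[a,b]$ with
$E[\sup_{a\leq t\leq b}|y(t)|^2+\int_a^b|z(t)|^2dt]<\infty$. Write
$\|\cdot\|_q$ for the norm of $L^q(\Omega)$, and for a process $x$ put
$$
x^*:=\sup_{0\leq t\leq T}|x(t)|,\qquad
|x|_T:=\Big(\int_0^T|x(t)|^2\,dt\Big)^{1/2},\qquad
\|x\|:=\big\|\,|x|_T\big\|_2 .
$$

For a measurable process $U$, we take for $E_t[U(t)]$ the optional version,
whose value at each bounded stopping time $\tau$ is $E_\tau[U(\tau)]$. By the
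section theorem, an inequality between optional processes holds almost surely
for all $t$ once it holds almost surely at each such $\tau$
\cite[Chapters IV and VI]{DM}. We also use the martingale representation
theorem and Doob's inequalities \cite[Chapters II and V]{RY}: a nonnegative
continuous martingale $M$ satisfies
\begin{equation}\label{doob}
a\,\bP\Big(\sup_{s\geq\tau}M(s)>a\Bigm|\sF_\tau\Big)\leq M(\tau),\qquad
\|M^*\|_q\leq\frac{q}{q-1}\|M(T)\|_q\qquad(a>0,\ q>1).
\end{equation}

The assumptions are those of \cite{Wei}. The generator has the form
\begin{equation}\label{form}
G(t,y_t,z_t)=E_t\big[J(t,y_t,z_t)\big],\qquad
f(t,y_t,z_t)=E_t\big[F(t,y_t,z_t)\big].
\end{equation}
Here $J$ and $F$ are jointly measurable $\bR^n$-valued functions of
$(t,\omega)$, a bounded path $\vf$ and a square integrable path $\psi$ on
$[0,\delta]$, and they are progressively measurable for each fixed
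$(\vf,\psi)$. There are constants $\kappa\in(0,1)$, $L>0$ and probability
measures $\lambda_1,\lambda_2,\lambda_3$ on $[0,\delta]$ such that the
following hold for all $(t,\omega)\in[0,T]\times\Omega$ and all
$(y,z),(\bar y,\bar z)\in\sH^2(0,T+\delta)$:
\begin{align*}
(H1)\quad&|G(t,y_t,z_t)-G(t,\bar y_t,\bar z_t)|^2
\leq\kappa\,E_t\Big[\int_0^\delta|y_t-\bar y_t|^2\,d\lambda_1
+\int_0^\delta|z_t-\bar z_t|^2\,du\Big];\\
(H2)\quad&|f(t,y_t,z_t)-f(t,\bar y_t,\bar z_t)|^2
\leq L\,E_t\Big[\int_0^\delta|y_t-\bar y_t|^2\,d\lambda_2
+\int_0^\delta|z_t-\bar z_t|^2\,d\lambda_3\Big];\\
(H3)\quad&\|G(\cdot,0,0)^*\|_2+\|f(\cdot,0,0)\|<\infty.
\end{align*}

Since $J(t,\vf,\psi)$ is $\sF_t$-measurable, the conditional expectations in
$(H1)$ disappear on deterministic paths, and $(H1)$ reads
\begin{equation}\label{J}
|J(t,\vf,\psi)-J(t,\bar\vf,\bar\psi)|^2
\leq\kappa\big(|\vf-\bar\vf|_{L^2(\lambda_1)}^2
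+|\psi-\bar\psi|_{L^2(du)}^2\big).
\end{equation}
(Exceptional null sets would do no harm; see Remark~\ref{null}.) Taking square
roots first and conditioning afterwards, we get
\begin{equation}\label{G}
|G(t,y_t,z_t)-G(t,\bar y_t,\bar z_t)|
\leq\sqrt\kappa\,E_t\big[|y_t-\bar y_t|_{L^2(\lambda_1)}
+|z_t-\bar z_t|_{L^2(du)}\big].
\end{equation}

\begin{defn}
An adapted $\bL^2$-solution of NBSFDE \eqref{equ} is an element of
$\sH^2(0,T+\delta)$ that equals $(\xi,\zeta)$ on $[T,T+\delta]$ and almost
surely satisfies the integral form of \eqref{equ} on $[0,T]$.
\end{defn}

Now we define the new norm. Let $1<p<2$. For an adapted process $y$ on $[0,T]$
with $\|y^*\|_2<\infty$, extended by zero after $T$, call an
$\sF_T$-measurable $\eta\geq0$ in $L^2(\Omega)$ a \emph{majorant} of $y$ if
almost surely $|y(t)|^p\leq E_t[\eta^p]$ for all $t$. Set
$$
N(y):=\inf\big\{\|\eta\|_2:\ \eta\text{ is a majorant of }y\big\}.
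$$
Clearly $|y|\leq|\bar y|$ implies $N(y)\leq N(\bar y)$.

\begin{lem}\label{norm}
Put $c_p:=\big(\frac{2}{2-p}\big)^{1/p}$ and
$\gamma_p:=\big(\frac{p}{2p-2}\big)^{1/2}$.
\begin{itemize}
\item[(i)] $N$ is a norm, and $N(y)\leq\|y^*\|_2\leq c_pN(y)$.
\item[(ii)] $N(E_\cdot[\eta])\leq\|\eta\|_2$ for every $\sF_T$-measurable
$\eta\geq0$ in $L^2(\Omega)$.
\item[(iii)] The process $Ay(t):=E_t\big[|y_t|_{L^2(\lambda_1)}\big]$
satisfies $N(Ay)\leq\gamma_pN(y)$.
\end{itemize}
\end{lem}

\begin{proof}
(i) The inequality $\sup_{s\leq t}|y(s)|^p\leq E_t[(y^*)^p]$ holds at all
rational $t$, hence at all $t$, since its left side increases and its right
side is continuous. So $y^*$ is a majorant. Conversely, \eqref{doob} with
$q=2/p$ gives $\|y^*\|_2\leq c_p\|\eta\|_2$ for every majorant $\eta$.
Finally, $N$ is homogeneous, and $\{N<1\}$ is convex because the function
$|\cdot|^p$ and the open unit ball of $L^{2/p}(\Omega)$, in which $\eta^p$
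ranges, are convex. Thus $N$ is a norm.

(ii) By Jensen's inequality, $\eta$ is a majorant.

(iii) Let $\eta$ be a majorant of $y$, and let
$\Phi(t):=(E_t[\eta^p])^{1/p}$, so that $\Phi^p$ is a martingale. Fix a
stopping time $\tau\leq T$ and put $S:=\sup_{s\geq\tau}\Phi(s)$. By the first
inequality in \eqref{doob},
\begin{equation}\label{kol}
E_\tau\big[S^{2-p}\big]
\leq\int_0^\infty(2-p)\,a^{1-p}\min\Big\{1,\frac{\Phi(\tau)^p}{a^p}\Big\}\,da
=\gamma_p^2\,\Phi(\tau)^{2-p}.
\end{equation}
Since $|y(\tau+u)|^2\leq S^{2-p}\,\Phi(\tau+u)^p$, the Cauchy--Schwarz
inequality and optional sampling give
$$
Ay(\tau)^2\leq E_\tau\big[S^{2-p}\big]\,
E_\tau\Big[\int_0^\delta\Phi(\tau+u)^p\,\lambda_1(du)\Big]
\leq\gamma_p^2\,\Phi(\tau)^2 .
$$
Hence $\gamma_p\eta$ is a majorant of $Ay$.
\end{proof}

With the lemma in hand we prove Theorem 2.1 of \cite{Wei}.

\begin{thm}\label{main}
Suppose that $(G,f)$ has the form \eqref{form} and satisfies $(H1)$--$(H3)$,
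and let $(\xi,\zeta)\in\sH^2(T,T+\delta)$. Then NBSFDE \eqref{equ} has exactly
one adapted $\bL^2$-solution $(Y,Z)$. It satisfies
$$
E\Big[\sup_{0\leq t\leq T}|Y(t)|^2+\int_0^T|Z(t)|^2\,dt\Big]\leq C\,D^2,
$$
where $C$ depends only on $T$, $L$ and $\kappa$, and
$$
D^2:=E\Big[\sup_{T\leq t\leq T+\delta}|\xi(t)|^2
+\int_T^{T+\delta}\!|\zeta(t)|^2\,dt
+\sup_{0\leq t\leq T}|G(t,0,0)|^2+\int_0^T\!|f(t,0,0)|^2\,dt\Big].
$$
\end{thm}

\begin{proof}
\textbf{Step 1}. The Picard map.

Let $\sK$ be the closed set of all $v=(y,z)\in\sH^2(0,T+\delta)$ that equal
$(\xi,\zeta)$ on $[T,T+\delta]$. For $v\in\sK$ write
$$
g(t):=G(t,y_t,z_t),\qquad h(t):=f(t,y_t,z_t),\qquad
R^2:=\sup_{0\leq t\leq T+\delta}|y(t)|^2+\int_0^{T+\delta}|z(t)|^2\,dt.
$$
By \eqref{G}, $|g(t)|\leq|G(t,0,0)|+2E_t[R]$. By $(H2)$ and Fubini's theorem,
$\|h\|\leq D+\sqrt{L(1+T)}\,\|R\|_2$. In particular
$Q:=\xi(T)-g(T)+\int_0^Th(s)\,ds$ is square integrable. Using martingale
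representation, define $Z$ and $Y$ on $[0,T]$ by
$$
Q=E[Q]+\int_0^TZ(s)\,dW(s),\qquad Y(t):=g(t)+E_t[Q]-\int_0^th(s)\,ds.
$$
Doob's inequality and the It\^o isometry give
\begin{equation}\label{growth}
\|Y^*\|_2+\|Z\|\leq C_0\big(D+\|R\|_2\big),\qquad C_0=C_0(T,L).
\end{equation}
As $Y(T)=\xi(T)$, we may extend $(Y,Z)$ by $(\xi,\zeta)$ to an element
$\Psi v$ of $\sK$. It satisfies
\begin{equation}\label{frozen}
Y(t)-g(t)=\xi(T)-g(T)+\int_t^Th(s)\,ds-\int_t^TZ(s)\,dW(s),\qquad t\in[0,T],
\end{equation}
and conditioning on $\sF_t$ shows that no other element of $\sK$ does. So the
solutions of \eqref{equ} are exactly the fixed points of $\Psi$.

\medskip
\textbf{Step 2}. The contraction.

Since $\gamma_p\downarrow1$ as $p\uparrow2$, we can fix $p=p(\kappa)$ with
$\sqrt\kappa\,\gamma_p<1$. Let $\beta>0$. Take a second element
$\bar v=(\bar y,\bar z)$ of $\sK$, mark its objects with a bar, and write
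$\hat x(t):=e^{\beta t}(x(t)-\bar x(t))$ for $x=y,z,h,Y,Z$. Note that $\hat y$
and $\hat z$ vanish on $[T,T+\delta]$. By Lemma~\ref{norm}(i),
$$
\rho(v,\bar v):=N(\hat y)+\|\hat z\|
$$
is a complete metric on $\sK$. From $(H2)$, $e^{\beta t}\leq e^{\beta(t+u)}$
and Fubini's theorem,
\begin{equation}\label{h}
\|\hat h\|\leq\sqrt L\,\big(\|\hat y\|+\|\hat z\|\big)\leq K\rho(v,\bar v),
\qquad K:=\sqrt L\,\big(1+c_p\sqrt T\big).
\end{equation}

Let $I(t):=\int_t^T(h-\bar h)\,ds$. Since $g(T)=\bar g(T)$, equation
\eqref{frozen} yields
\begin{equation}\label{diff}
Y(t)-\bar Y(t)=g(t)-\bar g(t)+E_t[I(t)],\qquad
\int_t^T(Z-\bar Z)\,dW=I(t)-E_t[I(t)].
\end{equation}
By the Cauchy--Schwarz inequality,
\begin{equation}\label{I}
e^{2\beta t}|I(t)|^2=\Big|\int_t^Te^{\beta(t-s)}\hat h(s)\,ds\Big|^2
\leq\frac1\beta\int_t^Te^{\beta(t-s)}|\hat h(s)|^2\,ds
\leq\frac1\beta\,|\hat h|_T^2 .
\end{equation}

Insert \eqref{G} and \eqref{I} into the first identity of \eqref{diff}:
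$$
|\hat Y(t)|\leq\sqrt\kappa\,A\hat y(t)
+E_t\big[\sqrt\kappa\,|\hat z|_T+\beta^{-1/2}|\hat h|_T\big].
$$
Lemma~\ref{norm} turns this into
\begin{equation}\label{Y}
N(\hat Y)\leq\sqrt\kappa\,\gamma_pN(\hat y)+\sqrt\kappa\,\|\hat z\|
+\beta^{-1/2}\|\hat h\|.
\end{equation}

The second identity of \eqref{diff} gives
$E\int_t^T|Z-\bar Z|^2ds\leq E|I(t)|^2$. This bound and \eqref{I} remain true
for $t<0$ if $h-\bar h$ and $Z-\bar Z$ are set to zero at negative times.
Multiply it by $2\beta e^{2\beta t}$, integrate over $t\in(-\infty,T]$, and
use Fubini's theorem and \eqref{I}:
\begin{equation}\label{Z}
\|\hat Z\|^2\leq2\,E\int_0^T|\hat h(s)|^2\int_{-\infty}^se^{\beta(t-s)}\,dt\,ds
=\frac2\beta\,\|\hat h\|^2 .
\end{equation}

Together, \eqref{h}, \eqref{Y} and \eqref{Z} show that
$$
\rho(\Psi v,\Psi\bar v)\leq\theta\,\rho(v,\bar v),\qquad
\theta:=\sqrt\kappa\,\gamma_p+3K\beta^{-1/2}.
$$
Fix $\beta=\beta(T,L,\kappa)$ so large that $\theta<1$. Then $\Psi$ has
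exactly one fixed point.

\medskip
\textbf{Step 3}. The estimate.

Let $v=(Y,Z)$ be the fixed point, and let $v_0$ be the element of $\sK$ that
vanishes on $[0,T)$. For $v_0$ we have $\|R\|_2\leq D$, so \eqref{growth}
gives $\rho(\Psi v_0,v_0)\leq2C_0e^{\beta T}D$. Since
$\rho(v,v_0)\leq\theta\rho(v,v_0)+\rho(\Psi v_0,v_0)$, we conclude that
\[
\|Y^*\|_2+\|Z\|\leq\|\xi(T)\|_2+c_p\,\rho(v,v_0)
\leq\Big(1+\frac{2c_pC_0e^{\beta T}}{1-\theta}\Big)D.\qedhere
\]
\end{proof}

\begin{rmk}\label{horizon}
The constant does not depend on $n$, $d$, $\delta$ or the measures
$\lambda_i$. In \cite{Wei}, where $T$ is fixed throughout, it is described as
depending on $n,d,L,\kappa$. It must depend on $T$. Indeed, for $n=1$, $G=0$,
$f=1$ and zero terminal data, the solution is $Y(t)=T-t$, $Z=0$, and the
estimate reads $T^2\leq CT$.
\end{rmk}

\begin{rmk}\label{gap}
The proof in \cite{Wei} appeals to $(H1)$--$(H3)$ but not to \eqref{form}, and
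without \eqref{form} the conclusion is false. Take $n=d=1$, $\delta=T$, $f=0$,
$\zeta=0$ and
$$
G(t,y_t,z_t)=\big(\kappa E_t[|y(t+\delta)|^2]\big)^{1/2},\qquad
\xi(t)\equiv\eta:=\frac{e^{W(T)^2/(4T)}}{\sqrt{1+W(T)^2}}\in L^2(\Omega).
$$
Then $(H1)$--$(H3)$ hold, with $\lambda_1$ the unit mass at $\delta$. Put
$M(t):=E_t[\eta^2]$. Any solution has
$Y(t)=\sqrt{\kappa M(t)}+(1-\sqrt\kappa)E_t[\eta]$, so
$(Y^*)^2\geq\kappa M^*$. Stopping $M$ when it first reaches a level $a>M(0)$
gives $a\,\bP(M^*\geq a)\geq E[\eta^2\mathbf 1_{\{\eta^2\geq a\}}]$. Hence
$E[M^*]\geq E[\eta^2\log^+(\eta^2/M(0))]=\infty$, and there is no solution in
$\sH^2(0,T+\delta)$. In our proof \eqref{form} enters through \eqref{G}, where
the square root stands inside $E_t$.
\end{rmk}

\begin{rmk}\label{null}
Inequality \eqref{G} survives if $(H1)$ is assumed only outside a null set of
$\omega$ that depends on the two pairs. Fix a stopping time $\tau\leq T$.
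Applying $(H1)$ to bounded deterministic paths started at time $\tau$ gives
\eqref{J} for these paths, almost surely at $t=\tau$. So \eqref{G} holds at
$\tau$ when the four segments are finite linear combinations of processes
$u\mapsto\mathbf 1_B\mathbf 1_{[a,b]}(u)$, with $0\leq a\leq b\leq\delta$ and
$B\in\sF_{\tau+a}$. For any finite measure $\mu$ on $[0,\delta]$, such
combinations are dense among the $\{\sF_{\tau+u}\}$-adapted elements of
$L^2(\mu\otimes\bP)$. Indeed, an element $x$ orthogonal to all of them
vanishes at the atoms of $\mu$, so $\int_0^\cdot x\,d\mu$ is a continuous
martingale of finite variation, and is therefore zero. Approximate
$y_\tau,\bar y_\tau$ with $\mu=\lambda_1$, and $z_\tau,\bar z_\tau$ with
$\mu=du$. By $(H1)$, both sides of \eqref{G} at $\tau$ converge in
$L^2(\Omega)$, and \eqref{G} follows.
\end{rmk}

\end{document}
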